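# The Overshoot of Dynamic Working Sets in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic working set method (DWS) of Cheng and Wong minimizes $\frac12\|Ax-b\|^2+\eta\|x\|_1$ by calling a solver on working sets that grow geometrically and are pruned. We ask how far the largest working set can exceed the number $s$ of non-zeros in the signal. Write $\eta=\alpha\|A^tb\|_\infty$. For restricted isometries of order $\Theta(s)$, we prove that its worst-case size is $s\cdot2^{\Theta(1/\alpha)}$. The upper bound covers the whole run to the exact solution. The lower bound holds for noiseless 0/1 signals, and also for the doubling rule of Skglm. For a range of Gaussian matrices, we prove a power law in $1/\alpha$ and determine its exponent. Finally, we show that a threshold rule removes the dependence on $\alpha$.

## 1 Introduction

In compressed sensing, a signal $z\in\mathbb R^n$ with few non-zeros is recovered from observations $b=Az+\xi\in\mathbb R^k$, where $\xi$ is noise. A standard decoder minimizes

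$$F(x)=\tfrac12\|Ax-b\|^2+\eta\|x\|_1,\qquad \eta=\alpha\|A^tb\|_\infty>0,\quad \alpha\in(0,1).\tag{1}$$

The usual recovery guarantees [3, 8] require a restricted isometry property (RIP) of order proportional to $s$, together with

$$|\operatorname{supp}(z)|\le s,\qquad \|A^t\xi\|_\infty\le\eta/2.\tag{2}$$

A working set method solves (1) through subproblems in which only a few variables are free. Since $s$ is unknown, the working set is usually enlarged geometrically. DWS [5] multiplies the number of newly freed variables by $h\in(1,2]$ for as long as the support keeps pace, and it discards variables that become zero.

Geometric search for an unknown number overshoots it by a constant factor. Here, however, the search is steered by the supports of intermediate solutions. If a relevant variable is missing, irrelevant ones may become non-zero to compensate, which prompts further growth. We determine how large the working sets can become through this feedback.

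**Related work.** Cheng and Wong [5] treat arbitrary matrices with $\|A\|\le1$ and $\|b\|=1$. They bound the working sets until the additive error is $\varepsilon/\eta^2$. For constant $h$, their bound is $O(\frac1\varepsilon k\log k\log\frac\eta\varepsilon)$. They can replace $k$ by $s$ if $h$ is close enough to 1 in terms of $\varepsilon$ and $n$. They observe working sets of size $O(s)$ in experiments, and their Remark 3 adopts this as an assumption.

Celer [10] and Skglm [2] use doubling rules. It is argued informally in [2] that doubling avoids overshooting, with reference to an analysis of continuation paths [11]. We know of no earlier lower bound on the overshoot of such rules under RIP.

Iterates with $O(s)$ non-zeros are known under RIP-type conditions for methods that lower $\eta$ gradually [15, 17], and for orthogonal matching pursuit [16], which adds one variable at a time. Cohen, Dahmen and DeVore [6] analyze least squares decoders that add variables by thresholding. The exponential lower bound for the Lasso path [9] counts steps and does not concern subproblem sizes.

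**Our contributions.** Let $U$ be the largest working set size in the entire run of DWS, with $h$ fixed.

- Under RIP of order $133s$, we prove that $U\le s\cdot 2^{O(1/\alpha)}$ (Theorem 1). For fixed $\alpha$, this establishes the assumption in [5, Remark 3] for such matrices. The bound does not depend on $n$, $k$ or the accuracy.
- The exponential dependence is necessary, for any fixed RIP constant and any fixed multiple of $s$ as the order (Theorem 2). This holds even when the minimizer of (1) has exactly the right support.
- For Gaussian matrices in the range given in Theorem 3, the worst-case value of $U/s$ is $\alpha^{-2\ln h/\ln(k/s)}$, up to factors polylogarithmic in $k/s$.
- Let $s_*$ be the support size of the minimizer. Under RIP, a rule that halves a threshold on the gradient frees fewer than $2s_*$ variables in total and terminates exactly (Theorem 4). It keeps $\eta$ fixed and does not know $s_*$.

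**Notations.** The columns of $A$ are $a_1,\dots,a_n$, and we identify them with their indices. For $T\subseteq[n]$, $A_T$ is the corresponding submatrix, $v_T$ is the restriction of $v$ to $T$, and $\mathbf 1_T$ is the indicator vector. The standard basis vectors are $e_j$. Let $S=\operatorname{supp}(z)$ and $H=A^tA-I$.

The RIP constant $\delta_t$ is the largest spectral norm of a principal submatrix of $H$ of order at most $t$. Thus $\|(Hv)_T\|\le\delta_t\|v\|$ whenever $|T\cup\operatorname{supp}(v)|\le t$.

## 2 Algorithms DWS and TWS

In iteration $r$, a solver returns a minimizer $x_r$ of $F$ among the vectors supported in the working set $W_r$. Let $x_0=0$, $W_0=\emptyset$ and $\theta_r=b-Ax_r$. The *correlation* of column $j$ is $\langle a_j,\theta_r\rangle$, and its *weight* is the absolute value of this. The optimality conditions are

$$\langle a_j,\theta_r\rangle=\eta\operatorname{sign}((x_r)_j)\ \text{ on }\operatorname{supp}(x_r),\qquad|\langle a_j,\theta_r\rangle|\le\eta\ \text{ on }W_r.\tag{3}$$

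Let $E_r$ be the set of columns of weight greater than $\eta$. It is disjoint from $W_r$, and $x_r$ solves (1) exactly when $E_r=\emptyset$. Iteration $r$ *releases* the columns in $W_r\setminus\operatorname{supp}(x_{r-1})$.

**Algorithm 1 (DWS [5]).** The parameters are $h\in(1,2]$ and positive integers $p_0,\tau$.

1. Set $q_0=0$, $t_1=p_0$ and $r=1$. Let $W_1$ consist of the $p_0$ heaviest columns at $x_0$.
2. Compute $x_r$. If $E_r=\emptyset$, return $x_r$.
3. Find the least integer $i\ge-1$ with $|\operatorname{supp}(x_r)|-|\operatorname{supp}(x_{r-1})|\le h^i\tau$.
4. Set $q_r=\min\{i+1,q_{r-1}+1\}$ and $t_{r+1}=\min\{\lceil h^{q_r}\tau\rceil,k\}$.
5. Form $W_{r+1}$ from $\operatorname{supp}(x_r)$ and the $\min\{t_{r+1},|E_r|\}$ heaviest columns of $E_r$. Increment $r$ and go to step 2.

We have rounded up in step 4, and ties are broken by index. We assume throughout that $p_0\le\tau\le s$. We call $t_r$ the *quota* of iteration $r$. Steps 3 and 4 give the following growth property.

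**(G)** If $r\ge2$, $t_r<k$, and the support size grows by more than $t_r/h$ in iteration $r$, then $q_r=q_{r-1}+1$.

The objective decreases strictly, so DWS terminates. For given $\alpha$, rescaling $A$ or $b$ does not change the working sets.

Our threshold working set method replaces the quota with a threshold, in the spirit of [6].

**Algorithm 2 (TWS).** Set $\lambda_r=2^{-r}(\|A^tb\|_\infty-\eta)$. For $r=0,1,\dots$:

1. If $E_r=\emptyset$, return $x_r$.
2. Form $W_{r+1}$ from $\operatorname{supp}(x_r)$ and all columns of weight greater than $\eta+\lambda_{r+1}$.
3. If no column is released, set $x_{r+1}=x_r$. Otherwise, call the solver to obtain $x_{r+1}$.

## 3 Theoretical analysis

### 3.1 Upper bound for restricted isometries

In this subsection, assume (2) and $\delta_{133s}\le\frac12$. We may assume $n\ge133s$, so $k\ge133s$. Scale $b$ so that $\eta=1$, and define

$$\Delta_r=F(x_r)-F(z),\qquad\phi_r=\min\{t_r/s,1\}.$$

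Since $\|A^tAz\|_\infty\le\frac1\alpha+\frac12$, we have

$$\|z\|\le2\|A_S^tAz\|\le3\sqrt s/\alpha.\tag{4}$$

The first lemma uses standard arguments from [3, 4]. It does not require $x_r$ to be sparse.

**Lemma 1.** *Let $d=x_r-z$.*

*(i) If $\Delta_r\ge s$, then $\|Ad\|^2\le22\Delta_r$ and $\|d_S\|\le11\Delta_r/\sqrt s$.*

*(ii) If $\Delta_r\le s$, then fewer than $133s$ columns have weight at least 1.*

*Proof.* Expanding $F$ and using (2) gives

$$\Delta_r\ge\tfrac12\|Ad\|^2+\tfrac12\|d_{S^c}\|_1-\tfrac32\sqrt s\,\|d_S\|.$$

Split $S^c$ into blocks of size $108s$ in decreasing order of $|d_j|$. The norms of $d$ on all blocks but the first sum to at most $\|d_{S^c}\|_1/\sqrt{108s}$. Apply the lower RIP bound to the union of $S$ and the first block, and the upper RIP bound to each other block. This gives

$$\|d_S\|\le\sqrt2\,\|Ad\|+\|d_{S^c}\|_1/(6\sqrt s).$$

Substituting, and using $3\sqrt{s/2}\,\|Ad\|\le\frac14\|Ad\|^2+\frac92s$, we obtain

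$$\|Ad\|^2+\|d_{S^c}\|_1\le4\Delta_r+18s.$$

Part (i) follows because $\sqrt{44}+22/6<11$.

In (ii), we have $\|Ad\|^2\le22s$. A column of weight at least 1 satisfies $|\langle a_j,Ad\rangle|\ge\frac12$. A set $T$ of $133s$ such columns would give $133s/4\le\|A_T^tAd\|^2\le33s$, which is false. ∎

The next lemma is a variant of the descent estimate in [5, Lemma 7].

**Lemma 2.** *If $\Delta_r>0$, then $\Delta_r-\Delta_{r+1}\ge\phi_{r+1}\Delta_r^2/(3\|z_{E_r}\|^2)$.*

*Proof.* Let $\gamma_j=\operatorname{sign}(\langle a_j,\theta_r\rangle)-\langle a_j,\theta_r\rangle$ on $E_r$, and $\gamma_j=0$ elsewhere. By (3), $\gamma$ is a subgradient of $F$ at $x_r$. As $x_r$ vanishes on $E_r$,

$$\Delta_r\le\langle\gamma,x_r-z\rangle\le\|\gamma_S\|\,\|z_{E_r}\|.$$

Let $G$ consist of the $\min\{t_{r+1},s,|E_r|\}$ heaviest columns of $E_r$. Then $G\subseteq W_{r+1}$ and $\|\gamma_G\|^2\ge\phi_{r+1}\|\gamma_S\|^2$. Since $\|A\gamma_G\|^2\le\frac32\|\gamma_G\|^2$,

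$$F(x_{r+1})\le F(x_r-\tfrac23\gamma_G)\le F(x_r)-\tfrac13\|\gamma_G\|^2.\qquad∎$$

Call an iteration *large* if its quota is at least $2s$.

**Lemma 3.** *If $L$ of the first $r$ iterations are large, then $|W_r|\le3h^Ls\sum_{i\le r}\phi_i$.*

*Proof.* The quantity $h^{q_i}\tau$ starts at $\tau\le s$ and grows by a factor of at most $h$ per iteration. Whenever it is at least $2s$, iteration $i+1$ is large. So $t_i\le\lceil2h^Ls\rceil$ for $i\le r$, which implies $t_i\le3h^Ls\phi_i$. Finally, $|W_r|\le\sum_{i\le r}t_i$. ∎

**Theorem 1.** *If (2) holds and $\delta_{133s}\le\frac12$, then $U=O(s/\alpha)\cdot h^{O(1/\alpha)}$, with absolute implied constants.*

*Proof.* Let $\kappa$ be the first index with $\Delta_\kappa\le s$. It exists because the final solution has $\Delta_r\le0$. By (3) and Lemma 1(ii), $|W_r|<133s$ for all $r>\kappa$.

For $r<\kappa$, the vector $z_{E_r}$ is a restriction of both $z$ and $(z-x_r)_S$. Write $g_r=\Delta_r/s$. By (4) and Lemma 1(i),

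$$\|z_{E_r}\|\le\sqrt s\,\min\{3/\alpha,\,11g_r\}.$$

Lemma 2 then gives $g_r-g_{r+1}\ge\phi_{r+1}(1+\alpha^2g_r^2)/390$. For $r+1<\kappa$, it follows that

$$\arctan(\alpha g_r)-\arctan(\alpha g_{r+1})\ge\alpha\phi_{r+1}/390.$$

Summing gives $\sum_{i\le\kappa}\phi_i\le1+195\pi/\alpha$. This also bounds the number of large iterations up to $\kappa$. Lemma 3 completes the proof. ∎

### 3.2 A matching lower bound

We construct an input on which one group of signal columns stays outside the working set for $\Omega(1/\alpha)$ iterations after the quota reaches $s$.

The group is first hidden at the end of a chain, as in Nesterov's worst-case quadratic [12], until the quota exceeds the order of the RIP. DWS then releases a group of irrelevant columns whose sum imitates the hidden group, which RIP no longer forbids. Each later iteration repairs one small defect of this imitation. The idea of distracting a greedy method from the true columns appears in DeVore and Temlyakov [7].

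Fix $h$, $\delta\in(0,1)$ and an integer $\Lambda\ge1$. Constants in this subsection depend only on these. Assume that $\alpha$ and $\tau/s$ are below a sufficiently small constant.

**Group sizes.** Suppose that all quotas are below $k$ and are filled, and that all released variables stay non-zero. By (G), the quotas are then $\bar t_1=p_0$ and $\bar t_r=\lceil h^{r-2+q_1}\tau\rceil$ for $r\ge2$, where $q_1\in\{0,1\}$ is determined by $p_0,\tau,h$. Let $r_0$ be maximal with $\bar t_1+\dots+\bar t_{r_0}\le s/2$. Put $n_i=\bar t_{r_0+i}$, so that $n_i=\Theta(h^is)$ for $i\ge1$.

Choose a rational $\epsilon\in(0,\delta/9]$ and a constant $L\ge2$ with $n_{L-1}\ge2\Lambda s/\epsilon^2$. Define

$$\zeta_L=1,\quad\zeta_i=\epsilon^{i-L}+\epsilon\zeta_{i+1}\ \ (1\le i<L),\qquad\pi_0=0,\quad\pi_i=\zeta_i+\epsilon\pi_{i-1}\ \ (1\le i\le L).$$

Then $\epsilon^{i-L}\le\zeta_i\le2\epsilon^{i-L}$. Choose an integer $m=\Theta(s)$ such that the numbers $m\zeta_i^2$ are integers with sum at most $\min\{s,n_1\}/2$. Take disjoint index sets with sizes

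$$|T_0|=\sum_{r\le r_0}\bar t_r,\qquad|T_i|=m\zeta_i^2\ \ (1\le i\le L),$$

$$|D|=\sum_{i=1}^{L-2}(n_i-|T_i|),\qquad|P|=n_{L-1}-|T_{L-1}|.$$

Since $|D|=O(s)$, there is a constant $\beta>0$ with

$$20\beta\max_i\pi_i\le1,\qquad64\beta|D|\le m,\qquad4\beta\le\epsilon\sqrt{m/(\Lambda s)}.$$

Let $N=\lfloor\beta^3/(256\alpha)\rfloor\ge1$. Add groups $Q_1,\dots,Q_N$ with $|Q_i|=n_{L-1+i}$, and let $k=n$ be the total number of indices. Choose $\gamma_1>\dots>\gamma_N$ in $[8\alpha/\beta^2,16\alpha/\beta^2]$. Then

$$\textstyle\sum_i\gamma_i\le1,\qquad\sum_i\gamma_i^2\le\alpha/\beta.\tag{5}$$

**The input.** Let $v_0=0$. For $i\ge1$, let $v_i=\mathbf 1_{T_i}/\sqrt{|T_i|}$ and $w_i=\mathbf 1_{Q_i}/\sqrt{|Q_i|}$. The middle column of the table defines $A$.

| Group of $j$ | $a_j$ | $\langle a_j,\theta\rangle$ |
|---|---|---|
| $T_0$ | $e_j$ | $1-x_j$ |
| $T_i$, $i\ge1$ | $e_j-\epsilon v_{i-1}/(\zeta_i\sqrt m)$ | $(u_i-\epsilon u_{i-1})/\zeta_i$ |
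| $D$ | $e_j+4\beta v_L/\sqrt m$ | $4\beta u_L-x_j$ |
| $P$ | $e_j-\mathbf 1_P/\lvert P\rvert+\beta(v_L-\sum_i\gamma_iw_i)/\sqrt m$ | $\beta(u_L-\sum_i\gamma_iu_i')$ |
| $Q_i$ | $e_j-\mathbf 1_{Q_i}/\lvert Q_i\rvert+\beta w_i/\sqrt m$ | $\beta u_i'$ |

The last column holds whenever $x$ is constant on each of $T_1,\dots,T_L,P,Q_1,\dots,Q_N$. There, $\theta=b-Ax$, $u_i=\langle v_i,\theta\rangle/\sqrt m$ and $u_i'=\langle w_i,\theta\rangle/\sqrt m$. The signal and observations are

$$z=\mathbf 1_{T_0\cup\dots\cup T_L},\qquad b=Az=\mathbf 1_{T_0}+\sqrt m\sum_{i=1}^L\epsilon^{i-L}v_i.$$

For such an $x$, put

$$y_i=\frac{\langle v_i,x\rangle}{\sqrt m},\qquad X=\frac\beta m\sum_{j\in P}x_j,\qquad Y_i=\frac\beta m\sum_{j\in Q_i}x_j,\qquad\psi=\frac{4\beta}m\sum_{j\in D}x_j.$$

Direct calculation gives

$$u_i=\epsilon^{i-L}-y_i+\epsilon y_{i+1}\ \ (1\le i<L),\qquad u_L=1-y_L-X-\psi,\qquad u_i'=\gamma_iX-Y_i.\tag{6}$$

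At $x=0$, the columns of $T_0$ have weight 1 and all others are lighter. Hence $\eta=\alpha$.

**Lemma 4.** *We have $\delta_{\Lambda s}\le\delta$. The minimizer of $F$ is unique and has the same support as $z$.*

*Proof.* We have $(A-I)x_S=-\epsilon\sum_i\langle v_i,x\rangle v_{i-1}$, which has norm at most $\epsilon\|x\|$. Since $|P|,|Q_i|\ge\Lambda s/\epsilon^2$, every column of $A-I$ outside $S$ has norm at most $2\epsilon/\sqrt{\Lambda s}$. So $\|(A-I)x\|\le3\epsilon\|x\|$ for $\Lambda s$-sparse $x$, and $\delta_{\Lambda s}\le6\epsilon+9\epsilon^2\le\delta$.

Set $x=1-\eta$ on $T_0$ and $x=0$ outside $S$, and solve (6) with $u_i=\eta\pi_i$ for all $i$. Back substitution gives $y_i>0$ because $\eta\pi_i<1$. Every column in $S$ has correlation $\eta$, and every other column has weight at most $4\beta\eta\pi_L<\eta$. As $A_S$ has full column rank, $x$ is the unique minimizer. ∎

**Lemma 5.** *DWS releases $T_0$ in the first $r_0$ iterations. For $1\le i\le L-2$, iteration $r_0+i$ releases $T_i$ and $n_i-|T_i|$ columns of $D$. The following iterations release $T_{L-1}\cup P,\ Q_1,\dots,Q_N$ in turn. Throughout these iterations, every released variable stays positive.*

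*Proof.* We use induction on the iterations. Each claimed working set avoids $T_L$, and the table shows that its columns are linearly independent. By (3), a positive vector on it with all correlations equal to $\eta$ is therefore the unique solution. We exhibit this vector and identify the heaviest remaining columns. By (G), the quotas are then $\bar t_r$.

The columns of $T_0$ are orthogonal to all other columns. They are released first and take the value $1-\eta$.

Two observations apply to all later iterations. First, suppose $T_1,\dots,T_i$ are released and $y_{i+1}=0$. Their correlations equal $\eta$ exactly when $u_l=\eta\pi_l$ for $l\le i$, and then (6) gives $y_1,\dots,y_i>0$. Second, a released column of $D$ has correlation $\eta$ when $x_j=4\beta u_L-\eta$. This makes $\psi$ an affine function of $u_L$. If $4\beta u_L>\eta$, these values are positive and $0\le\psi\le\beta u_L/4$.

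*The solution of iteration $r_0+i$, for $0\le i\le L-2$.* Here $X=0$ and $u_l=\epsilon^{l-L}$ for $i<l<L$. The equation $u_L=1-\psi$ has a solution in $[1-\beta/4,1]$. The unreleased columns have the following weights:

- at least $1/3$ on $T_{i+1}$;
- $4\beta u_L\le1/5$ on $D$;
- $\beta u_L>\max\{\eta,\beta/4\}$ on $P$;
- $1-u_L\le\beta/4$ on $T_L$, and zero elsewhere.

So the next iteration releases $T_{i+1}$ and fills its quota from $D$. When $i=L-2$, the set $D$ is exhausted and the quota is filled by exactly $P$.

*The solution of iteration $r_0+L-1+i$, for $0\le i\le N$.* The groups $Q_l$ with $l\le i$ require $u_l'=\eta/\beta$. For $l>i$ we have $u_l'=\gamma_lX$. The remaining equations, from $P$ and from (6), are

$$u_L=\frac\eta\beta\Bigl(1+\sum_{l\le i}\gamma_l\Bigr)+X\sum_{l>i}\gamma_l^2,\qquad X=1-u_L-\psi.$$

By (5), the first equation maps $X\in[\frac12,1]$ to $u_L\in[\eta/\beta,3\eta/\beta]$. The second maps this interval back into $[\frac12,1]$. So there is a solution in these intervals. It is positive, since $4\beta u_L>\eta$ and $Y_l=\gamma_lX-\eta/\beta>0$ for $l\le i$.

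The weight on $T_L$ is $|u_L-\epsilon\eta\pi_{L-1}|\le3\eta/\beta$. For $l>i$, the weight on $Q_l$ is $\beta\gamma_lX\ge4\eta/\beta$, and it decreases strictly with $l$. If $i<N$, the next iteration therefore releases exactly $Q_{i+1}$. ∎

**Theorem 2.** *For every $h\in(1,2]$, $\delta\in(0,1)$ and integer $\Lambda\ge1$, there is $c>0$ with the following property. Whenever $\alpha\le c$ and $p_0\le\tau\le cs$, there are a matrix with $\delta_{\Lambda s}\le\delta$ and an $s$-sparse $z\in\{0,1\}^n$ such that, for $b=Az$:*

*(i) the unique minimizer of $F$ has the same support as $z$;*

*(ii) some iterate of DWS has at least $s\,h^{c/\alpha}$ non-zeros.*

*Proof.* Apply Lemmas 4 and 5. We have $|Q_N|\ge h^N(n_{L-1}-1)\ge h^{N+1}s$ and $N+1\ge\beta^3/(256\alpha)$. ∎

### 3.3 Gaussian matrices

DWS converges much faster while its working sets are within the order of the RIP. We return to the assumptions and scaling of Section 3.1.

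**Lemma 6.** *Suppose that $|W_r|\le M$, $\delta_{M+s}\le\frac12$ and $\Delta_r\ge s$. Let $\rho=\delta_{2s}+\delta_{M+s}^2$.*

*(i) $\Delta_{r+1}\le(1-\phi_{r+1}/132)\Delta_r$.*

*(ii) If iteration $r+1$ is large, then $\Delta_{r+1}\le\max\{8s,(23\rho)^2\Delta_r\}$.*

*Proof.* Let $d=x_r-z$. Lemma 1(i) gives $\|z_{E_r}\|^2\le\|d\|^2\le44\Delta_r$, so (i) follows from Lemma 2.

For (ii), we use the identity

$$x_r+A^t\theta_r=z+A^t\xi-Hd.\tag{7}$$

With (2) and (3), it gives $|d_j|\le|(Hd)_j|$ on $\operatorname{supp}(x_r)\setminus S$. So $\|d_{S^c}\|\le\delta_{M+s}\|d\|$. Writing $d=d_S+d_{S^c}$, we get $\|(Hd)_T\|\le\rho\|d\|$ whenever $|T|\le s$.

By (7), at most $s$ columns outside $S$ have weight above $1+\rho\|d\|/\sqrt s$. A large iteration therefore releases every column above this weight. Let $J=S\setminus W_{r+1}$. Then (7) gives $\|z_J\|\le\frac32\sqrt s+2\rho\|d\|$. The vector $z-z_J$ is supported in $W_{r+1}$, so by (2),

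$$\Delta_{r+1}\le F(z-z_J)-F(z)\le\tfrac12\|Az_J\|^2\le\tfrac34\|z_J\|^2\le4s+264\rho^2\Delta_r.\qquad∎$$

Now let $A$ have independent $\mathcal N(0,1/k)$ entries. We use two standard facts [8, Chapter 9]. If $t\ln(en/t)\le k$, then with probability $1-O(1/n)$,

$$\delta_t=O\bigl(\sqrt{t\ln(en/t)/k}\bigr).\tag{8}$$

For fixed $T$ and $u>0$, with probability at least $1-e^{-ku^2/2}$,

$$\|A_T\|\le1+\sqrt{|T|/k}+u.\tag{9}$$

**Theorem 3.** *Fix $h$ and $\nu\ge1$. Let $n\to\infty$ with $s\ge\ln^2n$, $k\ge s\ln n$ and $(k/s)^{1/\nu}\le n/k\le(k/s)^\nu$. Let $\alpha$ depend on $n$, and define*

$$\ell=\ln(k/s),\qquad\omega=\alpha^{-2\ln h/\ell}.$$

*(i) If $\omega\le(k/s)^{0.49}$, then with probability $1-o(1)$ we have $U=O(s\omega\ell^3)$, simultaneously for all inputs satisfying (2).*

*(ii) If $\omega\ge\ell$, there is a deterministic $s$-sparse $z$ such that, for $b=Az$, with probability $1-o(1)$ some iterate of DWS has $\Omega(\min\{s\omega,k\}/\ell)$ non-zeros.*

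*Proof.* Part (ii) is proved in Appendix A. For (i), take $M=\lfloor\sqrt{sk}\rfloor$. Since $\ln(en/s)=O(\ell)$, (8) gives $\delta_{133s},\delta_{M+s}=o(1)$ and $\rho=O(\ell\sqrt{s/k})$.

Let $\kappa$ be as in the proof of Theorem 1. It suffices to bound $|W_r|$ for $r\le\kappa$. Assume inductively that all earlier working sets have size at most $M$. By (4), $\Delta_0\le\frac34\|z\|^2\le7s/\alpha^2$. So Lemma 6(i) gives

$$\textstyle\sum_{i\le r}\phi_i=O(\ln(e/\alpha))=O(\ell^2).$$

Apply Lemma 6(ii) until the gap is at most $8s$, and Lemma 6(i) afterwards. The number $L$ of large iterations up to $r$ satisfies

$$L\le\frac{\ln(1/\alpha)}{\ln(1/(23\rho))}+O(1)\le\frac{2\ln(1/\alpha)}{\ell-2\ln\ell-O(1)}+O(1).$$

As $\ln\omega\le0.49\ell$, this gives $h^L=O(\omega\ell)$. By Lemma 3, $|W_r|=O(s\omega\ell^3)$. This is below $M$ for large $n$, which completes the induction. ∎

### 3.4 Removing the overshoot

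The next result needs no assumption on the noise.

**Theorem 4.** *Let $x_*$ be a minimizer of $F$ with $s_*$ non-zeros, and suppose that $\delta=\delta_{3s_*}\le\frac1{12}$. Then TWS makes at most $(1+120\delta^2)s_*<2s_*$ releases, counted with multiplicity. It returns an exact minimizer after fewer than $2s_*$ solver calls, each with fewer than $2s_*$ variables. Moreover, $\|x_r-x_*\|\le3\sqrt{s_*}\,2^{-r}\lambda_0$ for all $r$.*

*Proof.* Let $S_*=\operatorname{supp}(x_*)$, $d_i=x_i-x_*$ and $N_i=\|d_i\|^2/\lambda_i^2$. Obtain $y_i$ by applying $u\mapsto\operatorname{sign}(u)\max\{|u|-\eta,0\}$ to each coordinate of $x_i+A^t\theta_i$.

By (3), $y_i=x_i$ on $W_i$. Where $x_i$ vanishes, $|(y_i)_j|$ is the amount by which the weight of $j$ exceeds $\eta$, or zero. The same construction applied to $x_*$ returns $x_*$. The map is 1-Lipschitz, so $w_i=y_i-x_*$ satisfies

$$|(w_i)_j|\le|(Hd_i)_j|\quad\text{for all }j.\tag{10}$$

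Assume inductively that fewer than $s_*$ columns outside $S_*$ are released in the first $r$ iterations. For $i\le r$, (10) gives $\|(w_i)_T\|\le\delta\|d_i\|$ if $T=W_i$ or $|T|\le s_*$. Taking $T=W_i$ shows that

$$(1-\delta^2)\|d_i\|^2\le\|(x_*)_{S_*\setminus W_i}\|^2.$$

If $j\in S_*\setminus W_{i+1}$, then $|(y_i)_j|\le\lambda_i/2$. So either $|(x_*)_j|\le\lambda_i$ or $|(x_*)_j|\le2|(w_i)_j|$. For $i<r$, we obtain

$$(1-\delta^2)N_{i+1}\le16\delta^2N_i+4\sum_{j:\,|(x_*)_j|\le\lambda_i}(x_*)_j^2/\lambda_i^2.$$

Summed over $i$, the last term contributes at most $16/3$ for each $j\in S_*$. Also $\|y_0\|_\infty=\lambda_0$, so (10) gives $N_0\le s_*/(1-\delta)^2$. Hence

$$\sum_{i\le r}N_i\le\frac{s_*}{1-17\delta^2}\Bigl(\frac{1+\delta}{1-\delta}+\frac{16}3\Bigr)\le7.5s_*.\tag{11}$$

Call a pair $(j,i)$ *bad* if $|(w_i)_j|>\lambda_i/4$. For fixed $i\le r$, any set of at most $s_*$ bad pairs has size at most $16\delta^2N_i<s_*$. So there are at most $16\delta^2N_i$ bad pairs for this $i$, and at most $120\delta^2s_*<s_*$ over all $i\le r$. If $j\notin S_*$ is released in iteration $i+1$, then $(j,i)$ is bad. This completes the induction.

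Now suppose that $j\in S_*$ has successive releases in iterations $i+1$ and $i'+1$. Let $l>i$ be the first index with $(x_l)_j=0$. Then $j\in W_l$, so $(y_l)_j=0$ and $l<i'$. Thus

$$|(w_i)_j|+|(w_l)_j|\ge|(y_i)_j|>\lambda_i/2,$$

and one of $(j,i)$ and $(j,l)$ is bad. For each $j$, these intervals $[i,i')$ are disjoint. So every release, except the first release of each column of $S_*$, is charged to its own bad pair.

This proves the bound on releases. Since $\lambda_r\to0$, a non-empty $E_r$ always leads to another release, so TWS terminates. The error bound follows from (11). ∎

*Remark 1.* The proof of Theorem 2 uses only that the quotas follow a fixed geometric sequence while all released variables stay non-zero. It therefore applies, with $h=2$, to Skglm's rule $|W_{r+1}|=2|\operatorname{supp}(x_r)|$ when subproblems are solved exactly. Pruning has no effect on the iterations in Lemma 5.

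*Remark 2.* The matrix in Theorem 2 is square. Taking its direct sum with a sufficiently wide RIP matrix, and padding $b$ with zeros, gives the same iterations with $k=O(s\log(n/s))$.

*Remark 3.* The constant $c$ in Theorem 2 is small. The theorem describes the behaviour as $\alpha\to0$, and does not conflict with the experiments in [5], which use random matrices and $\alpha=0.1$. We have not tested TWS experimentally.

*Remark 4.* By Theorem 3(ii), the support can reach $\Omega(k/\ell)$ once $\ln(1/\alpha)\ge\ell^2/(2\ln h)$. We have not proved a matching upper bound for $(k/s)^{0.49}<\omega<k/s$. Theorem 3 concerns independent entries, whereas the experiments in [5] also orthonormalize the rows.

## A Existence of a hard signal for Gaussian matrices

We prove Theorem 3(ii). The signal has levels of geometrically decreasing magnitude. We show that DWS uncovers essentially at most one level per iteration, and that it prunes too few variables to stop the quota from growing.

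The notation below is independent of Section 3.2. Constants depend only on $h$ and $\nu$, $n$ is large, and "w.h.p." means with probability $1-o(1)$.

The first $r$ iterations release at most $\sigma_r=\sum_{i=1}^r\lceil h^{i-1}\tau\rceil$ columns. Fix $C\ge1$ such that $\sigma_r\le Ch^r\tau$ for all $r$. Define

$$\epsilon=\frac{1-1/h}{Ch^2},\qquad\beta=\frac sn,\qquad\lambda=\frac13\sqrt{\ln\frac nk},\qquad\mu=\sqrt{\frac{s\ln h}{162\,\nu k}}.$$

Let $L$ be the largest integer with

$$h^L\le k/(4Cs)\qquad\text{and}\qquad\alpha\le\beta^{9+3/\epsilon}\mu^L.\tag{12}$$

We have $\ln(1/\beta)=O(\ell)$ and $\ln(1/\mu)=\ell/2+O(1)$. Hence $L\le\ell/\ln h$ and $h^L=\Omega(\min\{\omega,k/s\})$. In particular, $L\to\infty$.

Let $m=\lfloor s/L\rfloor\ge s/(2L)$. Take disjoint sets $T_1,\dots,T_L$ of size $m$. Let $z=\mu^{i-1}$ on $T_i$ and $z=0$ elsewhere. The choice of $\mu$ ensures that

$$3\mu/\sqrt m\le\lambda/\sqrt k.\tag{13}$$

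Let $r_0\ge0$ be maximal with $\sigma_{r_0}\le m/4$, and let $R=r_0+L-1$. Then $m/(4Ch)\le h^{r_0}\tau\le s$, and so $\sigma_R\le k/4$.

Part (iii) of the next lemma is a robust form of the quotient property of Gaussian matrices [14].

**Lemma 7.** *The following hold w.h.p.*

*(i) $\|A_S\|\le2$, $\|A\|\le1/\beta$, $\delta_{2m}=o(1)$ and $\|A^tb-z\|_\infty=o(1)$. In particular, $\eta\le2\alpha$.*

*(ii) $\|Av\|\ge\beta^3\|v\|$ for every $v$ with at most $k/2$ non-zeros.*

*(iii) For every unit vector $u$, at least $k$ columns satisfy $|\langle a_j,u\rangle|\ge2\lambda/\sqrt k$.*

*Proof.* The first three claims in (i) follow from (8) and (9), as $m\ln n/k\le1/L$. Given $a_j$, the variable $\langle a_j,b\rangle$ is Gaussian with mean $z_j\|a_j\|^2$ and variance at most $2m\|a_j\|^2/k$. A union bound over $j$ gives $\|A^tb-z\|_\infty=O(L^{-1/2})$.

For (ii), let $g\in\mathbb R^p$ be Gaussian with any mean and with covariance at least $\sigma^2I$. Multiplying its maximum density by the volume of a ball gives

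$$\Pr[\|g\|\le t\sqrt p\,]\le(2t/\sigma)^p.\tag{14}$$

So a fixed unit vector $v$ has $\|Av\|\le2\beta^3$ with probability at most $(4\beta^3)^k$. The unit vectors with at most $k/2$ non-zeros have a $\beta^4$-net of size at most $(17\beta^{-5})^{k/2}$. A union bound and $\|A\|\le1/\beta$ prove (ii).

If (iii) fails, there is a set $K$ of $k$ columns such that the polytope

$$\{u:|\langle a_j,u\rangle|\le2\lambda/\sqrt k\ \text{ for all }j\notin K\}$$

has a vertex of norm at least 1. A vertex is determined by $k$ columns and $k$ signs. Given these, each of the other $n-2k$ constraints is violated independently with probability at least $\Pr[|\mathcal N(0,1)|>2\lambda]\ge\sqrt{k/n}$. The failure probability is therefore at most $\binom nk^22^ke^{-(n-2k)\sqrt{k/n}}=o(1)$. ∎

The next proof combines an auxiliary run on a submatrix, a device of Tropp and Gilbert [13], with Gaussian conditioning as in [1].

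**Lemma 8.** *W.h.p., at least $m/2$ columns of $T_L$ are not released in the first $R$ iterations.*

*Proof.* For $r_0\le r\le R$, let $J_r$ consist of the columns of $T_{r-r_0+1}\cup\dots\cup T_L$ not released in the first $r$ iterations. For $r<R$, let $P_r$ consist of the columns of $J_r\setminus T_{r-r_0+1}$ released in iteration $r+1$. Thus

$$J_{r+1}=J_r\setminus(T_{r-r_0+1}\cup P_r).$$

Since $\sigma_{r_0}\le m/4$, it suffices to prove that $\sum_r|P_r|\le m/4$.

Otherwise, let $r_1$ be the first index with $N=\sum_{r=r_0}^{r_1}|P_r|>m/4$. Call $(J_{r_0},P_{r_0},\dots,P_{r_1})$ the *pattern* of the run. For given $N$, there are at most $(es/N)^{2N}L^N\le(500L^3)^N$ patterns. For every $r\in[r_0,r_1]$, the set $J_r$ contains at least $m/2$ columns of $T_{r-r_0+1}$.

Fix a pattern, so that the sets $J_r$ and $P_r$ are deterministic. Let $\mathcal F_r$ be the $\sigma$-algebra generated by $Az_{J_r}$ and the columns outside $J_r$. These $\sigma$-algebras increase with $r$.

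Run DWS on the same $b$ with the columns in $J_r$ deleted. Let $u_r$ be its normalized residual after $r$ iterations, or at termination if that is earlier. The residual is non-zero by (3), and $u_r$ is $\mathcal F_r$-measurable. If the actual run has the fixed pattern, then $u_r=\theta_r/\|\theta_r\|$. This is clear for $r=0$. For $r\ge1$, the heaviest column at $x_0$ is not deleted, so $\eta$ is unchanged, and deleting unreleased columns changes none of the first $r$ choices.

For $j\in J_r$, define $\chi_{r,j}$ by

$$\langle a_j,u_r\rangle=\frac{\langle Az_{J_r},u_r\rangle}{\|z_{J_r}\|^2}\,z_j+\frac{\chi_{r,j}}{\sqrt k}.\tag{15}$$

Given $\mathcal F_r$, the vector $(\chi_{r,j})_{j\in J_r}$ is centered Gaussian, and its covariance is the projection orthogonal to $z_{J_r}$. Let $\mathcal E_r$ be the event that $|\chi_{r,j}|\ge\lambda$ for all $j\in P_r$. It is $\mathcal F_{r+1}$-measurable. Markov's inequality, applied to $\exp(\frac14\sum_{j\in P_r}\chi_{r,j}^2)$, gives

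$$\Pr[\mathcal E_r\mid\mathcal F_r]\le\bigl(\sqrt2\,e^{-\lambda^2/4}\bigr)^{|P_r|}.$$

So the probability that all of $\mathcal E_{r_0},\dots,\mathcal E_{r_1}$ occur is at most $(\sqrt2\,(k/n)^{1/36})^N$.

Suppose that the conclusions of Lemma 7 hold and the run has the fixed pattern. An iteration releases fewer than $k$ columns, heaviest first. By Lemma 7(iii), every $j\in P_r$ therefore has $|\langle a_j,u_r\rangle|\ge2\lambda/\sqrt k$. By (13), the first term on the right of (15) has absolute value at most

$$2|z_j|/\|z_{J_r}\|\le3\mu/\sqrt m\le\lambda/\sqrt k.$$

Hence every $\mathcal E_r$ occurs. Summing over patterns bounds the failure probability by

$$o(1)+\sum_{N>m/4}\bigl(500\sqrt2\,L^3(k/n)^{1/36}\bigr)^N.$$

This is $o(1)$ because $L=O(\ell)$ and $k/n\le e^{-\ell/\nu}$. ∎

If a set $W$ omits at least $m/2$ columns of $T_L$, then

$$\|z_{S\setminus W}\|\ge\mu^{L-1}\sqrt{m/2}\ge\beta\mu^L\sqrt k.\tag{16}$$

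Let $Z_r=W_r\setminus\operatorname{supp}(x_r)$ be the set of columns pruned after iteration $r$.

**Lemma 9.** *W.h.p., for every $1\le r\le R$, iteration $r$ is executed, $|E_r|\ge k$ and $|Z_r|<\epsilon\sigma_r$.*

*Proof.* Assume the conclusions of Lemmas 7 and 8. For $0\le r\le R$, Lemma 7(ii) and (16) give $\|\theta_r\|=\|A(z-x_r)\|\ge\beta^4\mu^L\sqrt k$. By Lemma 7(iii) and (12), at least $k$ columns have weight above $2\alpha\ge\eta$. Thus $|E_r|\ge k$ and the run continues.

*Case 1: $r\le r_0$.* By (3), $\|Ax_r\|^2\le\langle A^tb,x_r\rangle$, so $\|x_r\|\le2\sqrt{\sigma_r}$. Let $B_r=\{j:|(Hx_r)_j|>1/4\}$. Applying RIP to subsets of $B_r$ of size at most $m$ gives $|B_r|\le64\delta_{2m}^2\sigma_r$.

A column on which $x_r$ vanishes has weight $|(A^tb-Hx_r)_j|$. This is at least $2/3$ on $T_1\setminus B_r$, and at most $1/3$ outside $T_1\cup B_r$. At least $m/2$ columns of $T_1\setminus B_r$ lie outside $W_r$. So if $r<r_0$, the next iteration releases only columns of $T_1\cup B_r$. These statements also hold for $r=0$.

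Moreover, $Z_r\cap T_1\subseteq B_r$ because $\eta<2/3$. Hence $Z_r\subseteq B_0\cup\dots\cup B_r$, and this union has size $o(\sigma_r)$.

*Case 2: $r>r_0$.* Put $w=\sigma_r>m/4$. Consider pairs $Z\subseteq W$ such that $|W|\le w$, $|Z|=\lceil\epsilon w\rceil$, and $W$ satisfies (16). There are at most $(2en/w)^w\le\beta^{-2w}$ such pairs. Let $\hat x=(A_W^tA_W)^{-1}A_W^tb$.

If $W_r=W$, then $(x_r)_W=\hat x-(A_W^tA_W)^{-1}A_W^t\theta_r$. If also $Z\subseteq Z_r$, then (3) and Lemma 7(ii) give

$$\|\hat x_Z\|\le2\alpha\beta^{-6}\sqrt w.\tag{17}$$

For a fixed pair, condition only on $A_W$, and suppose that $\|A_W\|\le1/\beta$. Then $\hat x$ is Gaussian with covariance

$$k^{-1}\|z_{S\setminus W}\|^2(A_W^tA_W)^{-1}\succeq\beta^4\mu^{2L}I.$$

By (14) and (12), the conditional probability of (17) is at most

$$\bigl(4\alpha\beta^{-8}\mu^{-L}\epsilon^{-1/2}\bigr)^{|Z|}\le\beta^{3w}.$$

Summing over all pairs and all $r$ gives a failure probability of at most $\sum_{r>r_0}\beta^{\sigma_r}=o(1)$. ∎

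*Proof of Theorem 3(ii).* By Lemma 9, every quota up to iteration $R$ is filled, and $|Z_r|<(1-1/h)h^{r-2}\tau$. We have $q_1\ge0$. Suppose that $q_{r-1}\ge r-2$ for some $2\le r\le R$. Then $t_r\ge h^{r-2}\tau$, so the support size grows in iteration $r$ by $t_r-|Z_r|>t_r/h$. By (G), $q_r\ge r-1$. By induction,

$$|\operatorname{supp}(x_R)|\ge h^{R-3}\tau=\Omega(h^Lm)=\Omega(\min\{s\omega,k\}/\ell).\qquad∎$$
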